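# Shortest Routes between Term Partitions of a Clause

Claude

*Autonomous unpublished manuscript*

**Abstract** Regard a clause C as a list of literals. Any two generalizations of C are joined by a route of minimal generalization and specialization steps which stays among the generalizations of C. We study the least length d of such a route. If all function symbols are at most unary, a shortest route can be found in polynomial time. One function symbol of any arity k≥2 makes the problem NP-complete. For bounded arity d can be approximated within a constant factor, but with such a symbol not within every factor above 1, unless P=NP. With such a symbol, the best chain between comparable generalizations can be exponentially long in d, and the best route through the supremum doubly exponentially long. For bounded arity these orders of growth are the worst possible.

## 1 Introduction

Let $C=P(f^3(x),f^3(x))$ and consider its generalizations $P(f^3(x),f^3(y))$ and $P(u,v)$. Every chain of minimal generalizations from the first to the second has six steps. Five steps suffice if we may also specialize: identify $y$ with $x$, remove the three layers of $f$ from both arguments together, and separate the variables again.

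Nienhuys-Cheng [5], building on Plotkin [8] and Reynolds [10], represents the generalizations of a clause by term partitions. Her aim is to let inverse resolution move between hypotheses in minimal steps. She constructs a chain of such steps between comparable partitions ([5], theorem 10) and the supremum of two partitions ([5], theorem 11). Together these give a route between any two partitions. How much shorter can a route be? Can we find a shortest one? We prove the following for routes among the partitions on a given clause, where $d$ is the length of a shortest route.

- For a fixed maximum arity $k\ge2$, the best chain has worst-case length $2^{\Theta(d)}$. The best route through the supremum has worst-case length $2^{2^{\Theta(d)}}$ (theorem 3).
- For maximum arity $k\ge 2$, a different construction gives a route of length at most $(2k+3)d$ in polynomial time (theorem 4).
- If all function symbols are at most unary, a shortest route can be found in polynomial time (theorem 5).
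- With one function symbol of any arity $k\ge2$, the problem is NP-complete, already for terms of depth two. The factor in theorem 4 cannot be brought arbitrarily close to 1 unless P=NP (theorem 6 and corollary 1).

Earlier distances between atoms, such as those of Hutchinson [4] and of Ramon and Bruynooghe [9], are measured through the least general generalization. Ontañón and Plaza [7] count refinement steps from it to define a similarity; see also the survey [6]. Theorem 3 shows how far such a count can be from the shortest route. Without function symbols our problem reduces to the classical distance between set partitions (see [1]), and theorem 5 extends the formula for that distance. We know of no earlier algorithm or hardness result for shortest routes between term partitions with function symbols.

All results are based on counting steps by the term occurrences of C. Section 2 recalls what we need from [5], and section 3 gives the exact counting formula used in theorems 4–6.

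## 2 Partitions and routes

As in [5], a clause is a list of literals, and $C_1\ge C_2$ means that $C_1\theta=C_2$ for some substitution $\theta$. Clauses which differ only in the names of their variables are identified. Predicates play no role below. In the examples we may give each argument its own predicate, or collect all arguments in one atom.

### 2.1 Term partitions

We first remove constants. In every generalization of C, replace each constant $a$ by a reserved variable $z_a$, and append one literal $Q(z_a)$ for each constant $a$ of C. A substitution between two transformed clauses must fix every $z_a$. Moreover, up to renaming, every generalization of the transformed C arises in this way. So the transformation is an order isomorphism, and *we assume from now on that C has no constants*.

We identify a term occurrence with its position $p$, and write $t(p)$ for the term of C at $p$. The positions form a forest whose roots are the arguments of the literals. The number of positions is $n$. If $t(p)=f(t_1,\dots,t_k)$, the children of $p$ are $p\cdot1,\dots,p\cdot k$. For a set $B$ of positions let $B\cdot j=\{p\cdot j\mid p\in B\}$.

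**Definition.** A set of positions is *admissible* if it meets every path from a root to a leaf exactly once. A *term partition* $\Pi$ divides an admissible set $\mathrm{dom}(\Pi)$ into nonempty *blocks*, on each of which $t(p)$ is constant. The number of blocks is $|\Pi|$. The proper ancestors of positions in $\mathrm{dom}(\Pi)$ are called *open*, and $X(\Pi)$ is the set of open positions.

Replacing each block by its own variable gives a clause $C(\Pi)$. The map $\Pi\mapsto C(\Pi)$ is an order isomorphism from the partitions on C to the generalizations of C ([5], theorems 4 and 5).

### 2.2 Steps

**Definition.** A *step* is one of the following changes to a partition.

1) A *merge* replaces two blocks with the same term by their union. A *split* is the inverse.
2) An *expansion* replaces a block $B$ with term $f(t_1,\dots,t_k)$ by the blocks $B\cdot1,\dots,B\cdot k$. A *contraction* is the inverse.

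A *route* is a sequence of steps. The *distance* $d(\Pi,\Omega)$ is the least length of a route from $\Pi$ to $\Omega$.

Splits and contractions are exactly the minimal generalizations ([5], corollary 3 and theorem 10). Thus $d$ is the distance in the undirected Hasse diagram of the partitions on C.

## 3 Schedules and pools

Once the expansions and contractions of a route are chosen, the necessary merges and splits can be counted.

**Definition.** An *operation* is the expansion or contraction of a nonempty set $B$ of occurrences of one term $f(t_1,\dots,t_k)$. It acts on admissible sets, without regard to blocks. An expansion replaces the subset $B$ by $B\cdot1\cup\dots\cup B\cdot k$, and a contraction does the reverse. A *schedule* from $\Pi$ to $\Omega$ is a sequence of operations leading from $\mathrm{dom}(\Pi)$ to $\mathrm{dom}(\Omega)$. It has the following *ports*:

1) an *initial* port for each block of $\Pi$, and a *final* port for each block of $\Omega$;
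2) for each operation, an *upper* port $B$ and *lower* ports $B\cdot1,\dots,B\cdot k$.

Ports are distinguished even if they are equal as sets. Initial ports, lower ports of expansions and upper ports of contractions are *entries*. The other ports are *exits*.

A *stay* of a position is a maximal period during which it belongs to the current admissible set. It begins at an entry and ends at an exit, and we say that it *links* these two ports. A *pool* is a connected component of the graph of ports and links.

All ports of a pool have the same term, and a pool contains at least one entry and one exit. If a pool has just two ports, they are equal as sets.

For a schedule with $m$ operations, of arities $k_1,\dots,k_m$, and with $\nu$ pools, define

$$\mathrm{cost}=m+\sum_{\text{pools }Q}(|Q|-2)=|\Pi|+|\Omega|+\sum_{i=1}^m(k_i+2)-2\nu. \tag{1}$$

**Theorem 1.** The distance $d(\Pi,\Omega)$ is the minimum cost of a schedule from $\Pi$ to $\Omega$. A schedule can be turned in polynomial time into a route whose length is at most its cost.

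*Proof.* The expansions and contractions of a route form a schedule. Build a multigraph whose vertices are the ports of this schedule and the merges and splits of the route. For each lifetime of a block, draw an edge from the vertex which creates it to the vertex which removes it. Ports have degree 1 and the other vertices have degree 3.

A component with $q$ ports and $r$ other vertices has $(q+3r)/2\ge q+r-1$ edges, so $r\ge q-2$. Every stay traces a path in the multigraph, and every edge lies on such a path. Hence each pool lies in one component, and each component contains a pool. There are therefore at most $\nu$ components. So the number of merges and splits is at least the number of ports minus $2\nu$, and the length of the route is at least (1).

Conversely, take a schedule and process its ports in order of time, with the exits of an operation before its entries. For each pool keep one block, possibly empty, containing the positions whose current stays belong to that pool. At an entry, merge the entering set into this block, unless the block is empty. At an exit, split off the leaving set, unless it is the whole block.

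Each operation can now be carried out as a step, and we end in $\Omega$. The first entry of a pool $Q$ needs no merge and its last exit needs no split. So $Q$ uses at most $|Q|-2$ steps. ∎

**Example.** Let $C=P(f(x,y),f(x,y),f(x,y))$, with arguments numbered 1, 2, 3. Let

$$C(\Pi)=P(f(x,y),f(x,y),z),\qquad C(\Omega)=P(u,f(x,y),f(x,y)).$$

Expanding $\{3\}$ and then contracting $\{1\}$ gives four pools and cost 6. Contracting $\{1,2\}$ and then expanding $\{2,3\}$ gives five pools and cost 4. Thus it can pay to contract a position which is open at both ends of the route.

It never pays, however, to undo a whole operation.

**Lemma 1.** In a schedule of minimum cost, no pool consists of

(*a*) just two upper ports, or

(*b*) just the $j$-th lower ports of two operations on a term whose arguments are all variables.

*Proof.* In either case the two operations act on the same set $B$ in opposite directions. The positions introduced by the first stay until the second removes them. In case (*b*) this holds for all children of $B$, because a variable can leave only by a contraction of its parent, and this would also remove the $j$-th child. So deleting both operations leaves a schedule.

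Let $k$ be their arity, and consider the $k+1$ pairs of corresponding ports. Each pair either forms a pool, which disappears, or is a place where old stays are joined together, which unites at most two pools. Thus $\nu$ falls by at most $k+1$. By (1) the cost falls by at least $2(k+2)-2(k+1)=2$, a contradiction. ∎

## 4 Lengths of routes

### 4.1 Chains and suprema

**Definition.** For $\Pi\ge\Omega$, let $\ell(\Pi,\Omega)$ be the least length of a chain of minimal generalizations from $\Omega$ up to $\Pi$. For arbitrary $\Pi,\Omega$ with supremum $\Sigma$, let $\sigma(\Pi,\Omega)=\ell(\Sigma,\Pi)+\ell(\Sigma,\Omega)$.

No choice of chains in the constructions of [5] can do better than $\ell$ and $\sigma$. Both are easy to compute, by the familiar device of sharing equal subterms.

**Theorem 2.** Let $\Pi\ge\Omega$, and let $U$ be the set of distinct terms which $C(\Omega)$ has at positions in $X(\Omega)-X(\Pi)$. Write $\mathrm{ar}(u)$ for the arity of the outermost symbol of $u$. Then

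$$\ell(\Pi,\Omega)=|\Pi|-|\Omega|+\sum_{u\in U}\mathrm{ar}(u)\le n.$$

*Proof.* Read a chain downwards. If it has $r$ merges and expansions of arities $k_1,\dots,k_m$, then $|\Omega|=|\Pi|+\sum(k_i-1)-r$. So its length is $|\Pi|-|\Omega|+\sum k_i$. Every partition in the chain is $\ge\Omega$, so positions expanded together carry the same term of $C(\Omega)$. Each $u\in U$ therefore needs its own expansion.

One expansion for each $u$ is enough. Take the terms $u$ in order of decreasing size, merge all blocks which carry $u$, and expand the result. Finally merge the blocks which carry the same variable of $C(\Omega)$.

For the inequality, note that the sum is at most the number of positions strictly below $\mathrm{dom}(\Pi)$. ∎

In particular $d\le\sigma\le2n$.

**Theorem 3.** Fix $k\ge2$. If all arities are at most $k$ and $d=d(\Pi,\Omega)$, then

$$\ell(\Pi,\Omega)\le2^{O(d)}\ \text{ when }\Pi\ge\Omega,\qquad \sigma(\Pi,\Omega)\le2^{2^{O(d)}}\ \text{ always}.$$

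Conversely, for every $h\ge1$ there are clauses with a single $k$-ary function symbol, and partitions on them, such that

(*a*) $\Pi\ge\Omega$, $d\le2kh+1$ and $\ell(\Pi,\Omega)\ge k^h$;

(*b*) $d\le kh+1$ and $\sigma(\Pi,\Omega)\ge2^{k^h}-1$.

*Proof.* Let $N$ be the number of blocks which belong to just one of $\Pi,\Omega$. A step removes and creates at most $k+1$ blocks in total, so

$$N\le(k+1)d. \tag{2}$$

A step moves the domain by at most one position along any path from a root to a leaf. So on each such path the two domains are at most $d$ positions apart.

Suppose $\Pi\ge\Omega$. Each block of $\Pi$ which is not in $\Omega$ carries one term of $C(\Omega)$. This term has depth at most $d$, and hence at most $k^d$ compound subterms. Theorem 2 gives $\ell\le N(1+k^{d+1})$.

In general, $C(\Sigma)$ is the anti-unifier of $C(\Pi)$ and $C(\Omega)$ ([8],[10]). Thus $\mathrm{dom}(\Sigma)$ consists of the highest positions of $\mathrm{dom}(\Pi)\cup\mathrm{dom}(\Omega)$. Two of them are in one block iff they carry the same term in $C(\Pi)$ and the same term in $C(\Omega)$.

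The common blocks of $\Pi$ and $\Omega$ are blocks of $\Sigma$. For any other block of $\Sigma$, one of its two terms is the variable of one of the $N$ blocks above, and this determines $t(p)$. The other term is obtained from $t(p)$ by placing some of these $N$ variables at positions of depth at most $d$. So there are at most $M=N(N+1)^{k^{d+1}}$ such blocks. As before, theorem 2 gives $\sigma\le2M(1+k^{d+1})$. This proves the upper bounds.

For the examples, let $T_0=z$ and $T_{i+1}=f(T_i,\dots,T_i)$. A *colouring* of $T_h$ is obtained by writing $x$ or $y$ at each leaf. There are $w=2^{k^h}$ colourings. A block with term $T_{i+1}$ can be turned into a single block with term $T_i$ by one expansion and $k-1$ merges.

(*a*) Let $C=P(T_{2h})$ and $C(\Pi)=P(u)$. Let $C(\Omega)$ have as its argument a colouring of $T_{2h}$ whose $k^h$ subterms at depth $h$ are all different. This is possible since $k^h\le w$. We reach the leaves in $2kh$ steps, and one split gives $\Omega$. A chain needs a separate expansion for each of the $k^h$ subterms.

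(*b*) Let C have $w$ arguments, all equal to $T_h$. Let all arguments of $C(\Pi)$ be the same variable, and let the arguments of $C(\Omega)$ be the $w$ colourings of $T_h$. Then $d\le kh+1$ in the same way. The supremum has the $w$ roots as singleton blocks, so $\ell(\Sigma,\Pi)=w-1$. ∎

**Remark.** In (*b*) we have $w\le n\le2w\log_2w$. So every route through the supremum has at least $n/(2\log_2n)-1$ steps, while $O(\log\log n)$ steps suffice.

### 4.2 A route within a constant factor

**Theorem 4.** If all arities are at most $k$, where $k\ge2$, a route of length at most $(2k+3)\,d(\Pi,\Omega)$ can be constructed in polynomial time.

*Proof.* Use the following schedule.

1) For each term occurring in $X(\Omega)-X(\Pi)$, in order of decreasing size, expand all its occurrences in that set.
2) For each term occurring in $X(\Pi)-X(\Omega)$, in order of increasing size, contract all its occurrences in that set.

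Here the terms are those of C. The order makes every operation applicable. Every route has an operation with each of these terms and directions, so the number $m$ of operations is at most $d$.

A common block of $\Pi$ and $\Omega$ is not touched. It gives a pool with two ports, which contributes nothing to (1). By (2), the cost is at most $m+(k+1)m+N\le(2k+3)d$. Now apply theorem 1. ∎

### 4.3 Unary function symbols

Suppose all function symbols are unary. Each argument of C is then a path, which a partition meets in one position. For a set $J$ of arguments, let $R(J)$ be the set of pairs

- $(t(p),\downarrow)$, where $p\in X(\Omega)-X(\Pi)$ lies on an argument in $J$, and
- $(t(p),\uparrow)$, where $p\in X(\Pi)-X(\Omega)$ lies on an argument in $J$.

These are the kinds of expansion and contraction which $J$ requires.

Call two arguments related if some block of $\Pi$ or $\Omega$ meets both. The classes of the equivalence generated by this relation are simply called *classes*. A *grouping* is a partition of the set of arguments into nonempty unions of classes.

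**Theorem 5.** If all function symbols are unary, then

$$d(\Pi,\Omega)=|\Pi|+|\Omega|+\min_{\text{groupings }\mathcal G}\ \sum_{J\in\mathcal G}\bigl(|R(J)|-2\bigr),$$

and a shortest route can be found in polynomial time.

*Proof.* Take any schedule. Form a multigraph with the pools as vertices, in which each operation joins the pools of its two ports. Successive stays on one argument lie in adjacent pools, and related arguments share a pool. So the components define a grouping.

Suppose the component of $J$ has $m_J$ edges and $\nu_J$ vertices. Then $m_J\ge|R(J)|$ and $\nu_J\le m_J+1$. Its contribution to (1) is therefore $3m_J-2\nu_J\ge|R(J)|-2$. This proves the lower bound.

For the upper bound, fix a grouping and treat its members one after another. Different members share no ports. It is enough to give for each $J$ a schedule with $|R(J)|$ operations and at least $|R(J)|+1$ pools.

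Call a term $t$ *two-way* if $R(J)$ contains both $(t,\downarrow)$ and $(t,\uparrow)$. On each argument in $J$, start at the lower of its positions in $\mathrm{dom}(\Pi)$ and $\mathrm{dom}(\Omega)$, and descend as long as the current term is two-way. The position reached is the *turning point* of the argument.

First move all arguments down to their turning points, with one expansion for each term, in order of decreasing size. Then move them up to $\mathrm{dom}(\Omega)$, with one contraction for each term, in order of increasing size. The extra moves involve only two-way terms, so there is exactly one operation for each element of $R(J)$.

No turning point has a two-way term $t$. Hence every stay at $t$ which begins at an initial port or at an expansion ends at the expansion of $t$, and no other stay ends there. So the upper ports of the expansion and the contraction of $t$ lie in different pools. It follows that all $|R(J)|$ upper ports lie in different pools. A pool whose term has the least size contains no upper port, and this is the additional pool we need.

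Finally, $|R(J)|-2$ is a submodular function of the set of classes in $J$, because it is the size of a union minus a constant. For a submodular function $g$ on the subsets of a finite set, given by an oracle, a partition of the set into nonempty parts which minimizes $\sum g(\text{part})$ can be found in polynomial time. This is the computation of the Dilworth truncation ([11], chapter 48). It gives an optimal grouping, and theorem 1 gives the route. ∎

By section 2.1, the algorithm also applies to clauses with constants.

### 4.4 A function symbol of arity at least two

We now build parts of a clause which prefer to expand before they contract, and parts which, like the example in section 3, prefer the opposite order. These preferences can form cycles. Encoding a feedback set by cyclic ordering constraints is an idea known from blocks-world planning (Gupta and Nau [3]). The work here lies in showing that additional operations give no cheaper way out.

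Let $G=(V,A)$ be a directed graph without loops or repeated arcs. A *feedback set* is a set of vertices which meets every directed cycle. Let $\tau(G)$ be the least size of a feedback set.

**Theorem 6.** Let $f$ be a function symbol of fixed arity $k\ge2$. From $G$ we can construct in polynomial time a clause C and partitions $\Pi,\Omega$ on C such that

$$d(\Pi,\Omega)=(2k+2)|V|+6|A|+2\tau(G).$$

The terms of C are built from $f$ and variables, and have depth at most two.

*Construction.* For each vertex $v$ let $a_v=f(z_{v,1},\dots,z_{v,k})$. For each arc $e=(v,w)$ let $s_e=f(a_v,a_w,\bar y_e)$, where $\bar y_e$ is a list of $k-2$ variables. Differently named variables are distinct. The table gives the arguments of the three clauses for each vertex $v$ and each arc $e=(v,w)$.

| position | $C$ | $C(\Pi)$ | $C(\Omega)$ |
|---|---|---|---|
| $r_{v,j}$ $(1\le j\le k)$ | $z_{v,j}$ | $z_{v,j}$ | $z_{v,j}$ |
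| $v_1$ | $a_v$ | $a_v$ | $u_v$ |
| $v_2$ | $a_v$ | $x_v$ | $u_v$ |
| $v_3$ | $a_v$ | $x_v$ | $a_v$ |
| $e_1$ | $s_e$ | $f(a_v,x'_e,\bar y_e)$ | $u_e$ |
| $e_2$ | $s_e$ | $f(a_v,x'_e,\bar y_e)$ | $f(u'_e,a_w,\bar y_e)$ |
| $e_3$ | $s_e$ | $x_e$ | $f(u'_e,a_w,\bar y_e)$ |

We have $|\Pi|=|\Omega|=(k+1)|V|+k|A|$.

*Proof.* Given a schedule, we assign every pool to a vertex or an arc. A vertex $v$ owns the pools with a term $z_{v,j}$, and those pools with term $a_v$ which contain an upper port. An arc $e$ owns the pools whose term is $s_e$ or a variable of $\bar y_e$.

Any remaining pool has a term $a_v$ and no upper port. It cannot contain the initial port $\{v_2,v_3\}$, because the first stay of $v_3$ ends at an upper port. It cannot contain the final port $\{v_1,v_2\}$, because the last stay of $v_1$ begins at an upper port. Linked ports share a position, so all its ports are subsets of $\{e_1\cdot j,\,e_2\cdot j,\,e_3\cdot j\}$ for one arc $e$ and one $j\in\{1,2\}$. We call it a *side pool*, and assign it to $e$.

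For a vertex $v$ or an arc $e$, let $m$ be the number of operations on $a_v$ or $s_e$, respectively. Both an expansion and a contraction are needed, so $m\ge2$. Define its *charge* $c$ as $(k+2)m$ minus twice the number of pools it owns. By (1),

$$\mathrm{cost}=(2k+2)|V|+2k|A|+\sum_{v}c(v)+\sum_{e}c(e). \tag{3}$$

Put $c_0=6-2k$. In parts (i)–(iii) the schedule has minimum cost.

**(i)** *We have $c(v)\ge0$. If $c(v)<2$, then $a_v$ has exactly one expansion and one contraction, and the expansion comes first.*

The vertex owns at most $m$ pools with term $a_v$. The term $z_{v,j}$ has one initial port, one final port and $m$ lower ports. The position $r_{v,j}$ links the initial and the final port. Their pool also contains the $j$-th lower ports of the first contraction involving $v_1$ and of the last expansion involving $v_3$. By lemma 1(*b*), every other pool with this term has at least three ports. So $z_{v,j}$ has at most $1+\lfloor(m-2)/3\rfloor$ pools, and

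$$c(v)\ge k\bigl(m-2-2\lfloor(m-2)/3\rfloor\bigr).$$

For $m\ge3$ this is at least $k\ge2$.

For $m=2$ the charge is 2 if the two upper ports lie in one pool, and 0 otherwise. Now $v_3$ links the initial port $\{v_2,v_3\}$ to the expansion, and $v_1$ links the contraction to the final port $\{v_1,v_2\}$. If $v_2$ stayed throughout, it would put all four ports in one pool. So if the charge is 0, the root $v_2$ is expanded and later contracted. This proves (i).

**(ii)** *For $e=(v,w)$ we have $c(e)\ge c_0$. If $c(e)<c_0+2$, then some contraction of $a_v$ precedes some expansion of $a_w$.*

Let $h=\lfloor m/2\rfloor$. The term $s_e$ and each of the $k-2$ variables of $\bar y_e$ has $m+2$ ports, and hence at most $h+1$ pools.

A side pool of first children can use only the $m$ first lower ports and the final port $\{e_2\cdot1,\,e_3\cdot1\}$. Consider the first contraction involving $e_1$. It ends a stay of $e_1\cdot1$ which began with a contraction of $a_v$, since $e_1\cdot1$ is initially open. So its first lower port is not in a side pool. At most $m$ ports remain, and there are at most $h$ side pools of first children.

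The same argument with time reversed, applied to the last expansion involving $e_3$, gives at most $h$ side pools of second children. Thus $e$ owns at most $(k-1)(h+1)+2h$ pools, which gives

$$c(e)-c_0\ \ge\ \begin{cases}m-4&\text{if } m\text{ is even},\\ m+k-3&\text{if } m\text{ is odd}.\end{cases} \tag{4}$$

Each pool missing from our count adds 2 to the right side. The right side is already at least 2 unless $m=4$ or $m=2$.

Let $m=4$. If $s_e$ had three pools, each would have two ports. The initial port $\{e_3\}$ and the final port $\{e_1\}$ are different sets, so they would lie in different pools. The third pool would contradict lemma 1(*a*). Hence a pool is missing, and $c(e)\ge c_0+2$.

Let $m=2$. There is one contraction, which involves $e_1$, and one expansion, which involves $e_3$. The position $e_2$ is open at both ends, so it is involved in both operations or in neither.

- Suppose it is involved in neither. The last stay of $e_2\cdot1$ then begins at an upper port, so the final port $\{e_2\cdot1,\,e_3\cdot1\}$ is not in a side pool. At most one port remains, so there is no side pool of first children. Symmetrically there is none of second children. Two pools are missing, and $c(e)\ge c_0+2$.
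- Suppose it is involved in both. The contraction then comes first, and the stays of $e_1,e_2,e_3$ connect all four ports with term $s_e$. One pool is missing, so $c(e)\ge c_0$. The position $e_2\cdot1$ must be contracted before $e_2$ is contracted, and $e_2\cdot2$ must be expanded after $e_2$ is expanded. So a contraction of $a_v$ precedes an expansion of $a_w$.

This proves (ii).

**(iii)** *The lower bound.* Call a vertex *bad* if $c(v)\ge2$, and an arc *bad* if $c(e)\ge c_0+2$. Suppose that none of $v$, $w$ and $(v,w)$ is bad. By (i) and (ii), the unique expansion of $a_v$ precedes the unique contraction of $a_v$, which precedes the unique expansion of $a_w$.

So every directed cycle contains a bad vertex or a bad arc. The bad vertices and the tails of the bad arcs therefore form a feedback set, and there are at least $\tau(G)$ bad vertices and arcs in total. By (3) and theorem 1,

$$d(\Pi,\Omega)\ge(2k+2)|V|+6|A|+2\tau(G).$$

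**(iv)** *The upper bound.* Let $S$ be a least feedback set. Define the following operations.

- $U_v$ contracts $v_1$, together with $e_1\cdot1$ and $e_2\cdot1$ for all arcs $e$ leaving $v$.
- $D_v$ expands $v_3$, together with $e_2\cdot2$ and $e_3\cdot2$ for all arcs $e$ entering $v$.
- If $v\notin S$, both $U_v$ and $D_v$ also involve $v_2$.
- $U_e$ contracts $\{e_1,e_2\}$, and $D_e$ expands $\{e_2,e_3\}$.

First perform $U_v$ for all $v\in S$. Next take the vertices of $G-S$ in topological order, and perform $D_v$ and then $U_v$ for each. Last perform $D_v$ for all $v\in S$. Immediately after each $U_v$, insert $U_e$ and then $D_e$ for all arcs $e$ leaving $v$. For each arc $e=(v,w)$ the order is $U_v,U_e,D_e,D_w$. So all operations are applicable, and they lead to $\mathrm{dom}(\Omega)$.

An arc owns one pool with term $s_e$, two side pools, and two pools for each variable of $\bar y_e$. Its charge is $2(k+2)-2(2k-1)=c_0$.

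A vertex $v$ owns one pool for each $z_{v,j}$. The upper port of $D_v$ is linked to $\{v_2,v_3\}$ and to the second lower ports of $D_e$ for the entering arcs. The upper port of $U_v$ is linked to $\{v_1,v_2\}$ and to the first lower ports of $U_e$ for the leaving arcs. These ports have no other links, except that $v_2$ links $\{v_2,v_3\}$ to $\{v_1,v_2\}$ when $v\in S$.

So $c(v)=2$ for $v\in S$, and $c(v)=0$ otherwise. By (3), the cost equals the lower bound. ∎

**Corollary 1.** Fix a function symbol $f$ of arity $k\ge2$, and consider clauses whose terms are built from $f$ and variables and have depth at most two. Given C, $\Pi$, $\Omega$ and a number $L$, it is NP-complete to decide whether $d(\Pi,\Omega)\le L$. Moreover, there is an $\varepsilon>0$, depending on $k$, such that it is NP-hard to approximate $d(\Pi,\Omega)$ within a factor $1+\varepsilon$.

*Proof.* The problem is in NP because $d\le2n$. For hardness we use the following result [2]: for some $\delta>0$, it is NP-hard to approximate the least size of a vertex cover of a cubic graph within a factor $1+\delta$.

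Replace each edge of a cubic graph by two opposite arcs. The feedback sets are then exactly the vertex covers. Also $|A|=3|V|$ and $\tau\ge|V|/2$. Theorem 6 gives

$$d=(2k+20)|V|+2\tau\le(4k+42)\tau.$$

Thus $d$ determines $\tau$. An estimate between $d$ and $(1+\varepsilon)d$ gives an estimate between $\tau$ and $(1+(2k+21)\varepsilon)\tau$. Take $\varepsilon=\delta/(2k+21)$. ∎

## 5 Application

In the treatment of absorption in [5], a substitution $\theta_1$ is fixed, and the candidate hypotheses are the partitions on $C\vee{\sim}C_1\theta_1$. Consider a learner which revises one candidate into another by minimal steps. If it goes through their supremum, it may take doubly exponentially many steps in the number needed, however well it chooses its chains. For bounded arity, theorem 4 reduces this loss to a constant factor. Unless P=NP, a polynomial-time method can remove the loss entirely if and only if the language has no function symbol of arity two or more.

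The examples of theorem 3 remain valid if routes may pass through clauses which do not generalize C, since this can only decrease $d$ and does not change $\ell$ or $\sigma$. Theorems 4–6 are proved only for routes among the generalizations of C. The partitions in theorem 6 are incomparable, and we leave open the complexity of $d$ for comparable partitions when some arity is at least two.
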